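# Limits of Loss Design for Forward-Backward Stochastic Differential Equations: Optimal Exponents and a Coupled Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-based solvers for forward-backward stochastic differential equations (FBSDEs) minimize a simulated loss in place of the unknown error. Wang, Ni and Li proved that, in the decoupled case, their backward measurability loss (BML) is equivalent to the squared error in a time-weighted norm, the $\mu$-norm. We ask how much any other *Monte Carlo loss* could gain in this norm. Such a loss is the mean of a uniformly integrable estimator that evaluates the data on a fixed, arbitrarily large number of adaptively chosen paths. Its *approximation factor* is the worst ratio between the squared errors of a trial solution it prefers and one it rejects, over all bounded smooth terminal values that depend on finitely many dates.

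For a scalar backward equation whose driver $\varphi(z)$ has best Lipschitz constant $L$, the optimal factor is $1$ if $\varphi$ is affine. For every other such $\varphi$ it is $\exp(L^2T+o(T))$ as the horizon $T$ grows, and the BML attains this exponent. For scalar Lipschitz drivers $f(y,z)$, some Monte Carlo loss equals the squared error, up to a term independent of the trial solution, if and only if $f$ is affine. Finally, we give a coupled FBSDE with a contractive Picard operator on which every Monte Carlo loss has an infinite factor, the worst case being taken over a random source term.

**Index Terms:** forward-backward SDE, backward measurability loss, a posteriori estimate, approximation factor, lower bound.

## I. Introduction

Backward stochastic differential equations (BSDEs) and their coupled forward-backward versions describe value processes in stochastic control, finance and reinforcement learning [2], [3]. In high dimensions they are often solved by minimizing a simulated loss over a family of trial solutions [4]. The family rarely contains the true solution. The quality of the output therefore depends on how well the loss ranks imperfect candidates.

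For certain linear BSDEs, the martingale loss [5] and the deep BSDE-ML loss [6] reproduce a mean squared error. For nonlinear equations one has a posteriori estimates instead. These were obtained for decoupled equations in [7], under weak coupling or monotonicity in [8]–[10], and recently for a class of strongly coupled equations in [11]. Failures of particular losses are documented in [12], [13]. Each of these works studies specific losses.

Our starting point is the paper of Wang, Ni and Li [1]. They identify the BML with the squared Picard residual in the $\mu$-norm. For Lipschitz BSDEs they deduce
$$C_1\operatorname{BML}(u)\le \|u-u^*\|_\mu^2\le C_2\operatorname{BML}(u),$$
where $u$ is a trial solution, $u^*$ is the true solution, and the constants do not depend on the terminal value [1, Thm. 8]. This result has three limitations. The ratio $C_2/C_1$ grows rapidly with the horizon. Exact error identities are, as they observe, known only for certain linear equations. For coupled equations they obtain only one inequality.

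This work asks whether a better loss could remove these limitations. We allow any time weights, importance sampling, control variates, or nested simulation of a fixed size. We show that each limitation persists, provided that the guarantees are uniform in the data, as they are in [1, Thm. 8].

We know of no earlier lower bound for BSDEs that applies to all such losses. The closest results come from learning theory. They include the non-learnability of the Bellman error [14, Sec. 11.6] and the optimal approximation factors for off-policy evaluation [15] and density estimation [16], from which we take the term. The obstructions in [14], [15] come from states that are aliased or not covered by the data. Here the dynamics are known and any path may be examined. What stays hidden is a fast oscillation of $Z$, to which a nonlinear driver responds.

The proof borrows two ideas from query complexity. One is to hide a linear form behind coefficient distributions with two matching moments, as Chen, Servedio and Tan do [17]. The other is the polynomial method for decision trees [18].

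*Contributions.* First, we find the exponential growth rate of the optimal approximation factor for every scalar Lipschitz driver $\varphi(z)$ (Theorem 9). The BML attains it unless $\varphi$ is affine. Second, for the driver $ay+L|z|$ with $a\ge0$ and $L>0$, we give explicit bounds of order $e^{(2a+L^2)T}$ that match up to a polynomial in $T$ (Theorem 10). Third, we show that among scalar Lipschitz drivers $f(y,z)$, only the affine ones admit exact error identities (Theorem 7). Fourth, we construct a contractive coupled FBSDE for which no Monte Carlo loss has two-sided $\mu$-norm bounds that are uniform in the source term (Theorem 11).

*Organization.* Section II defines Monte Carlo losses and the approximation factor. Section III proves the main results. Section IV relates them to existing solvers and gives examples. Section V concludes. The appendix contains the proofs of the auxiliary statements.

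## II. Preliminaries

### A. Notation

1. $\Omega$ is the space of continuous paths $[0,T]\to\mathbb R^d$ starting at $0$. It carries the Wiener measure $\mathbb P$, the coordinate process $W$ and the augmented filtration $(\mathcal F_t)$. We fix Borel versions of all random variables and write $\|\cdot\|_2$ for the $L^2$ norm.
2. $\mathcal S$ is the space of functions $g(W_{s_1},\dots,W_{s_l})$, where $l$ and the dates are arbitrary and $g$ is smooth and bounded with bounded derivatives. It is dense in $L^2(\mathcal F_T)$.
3. $\mathcal M$ is the space of *trial solutions* $u=(y,z)$. Here $y$ is real, continuous and adapted, $z$ is $\mathbb R^d$-valued and progressive, and $\mathbb E\sup_t|y_t|^2+\mathbb E\int_0^T|z_t|^2dt<\infty$.
4. The $\mu$-norm of [1], with inner product $\langle\cdot,\cdot\rangle_\mu$, is given by
$$\|u\|_\mu^2=\mathbb E\int_0^T\big(|y_t|^2+t|z_t|^2\big)\,dt=\mathbb E\int_0^T\Big(|y_t|^2+\int_t^T|z_s|^2ds\Big)dt.$$
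5. $\mathbf P$ and $\mathbf E$ refer to auxiliary randomness, such as the seed of an algorithm or a random choice of data.

### B. The BML Value

Consider the scalar BSDE
$$Y_t=\xi+\int_t^Tf(Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s.\tag{1}$$

**Assumption 1.** The driver $f$ is deterministic, and $|f(y,z)-f(y',z')|\le a|y-y'|+L|z-z'|$ with $a,L\ge0$ and $\lambda:=2a+L^2>0$.

For $\xi\in L^2(\mathcal F_T)$, equation (1) has a unique solution $u^*(\xi)\in\mathcal M$ [2]. Put
$$\operatorname{Err}(\xi;u)=\|u-u^*(\xi)\|_\mu^2,$$
$$\operatorname{BML}(\xi;u)=\mathbb E\int_0^T\Big|y_t-\xi-\int_t^Tf(y_s,z_s)\,ds+\int_t^Tz_s\cdot dW_s\Big|^2dt.$$
Let $\Phi(u)$ solve (1) with the driver frozen at $f(y_s,z_s)$. Then $\operatorname{BML}(\xi;u)=\|u-\Phi(u)\|_\mu^2$ [1, Thm. 1].

### C. Monte Carlo Losses

A *procedure with $K$ evaluations* draws a random seed and chooses paths $w_1,\dots,w_K\in\Omega$ one after another. Each $w_k$ is a measurable function of the seed and of $\xi(w_1),\dots,\xi(w_{k-1})$. The output $\ell^\xi$ is a measurable function of the seed and the $K$ observed values.

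**Definition 1 (Monte Carlo Loss).** A map $D:\mathcal S\to\mathbb R$ is a *Monte Carlo functional* if there is a procedure with some number $K<\infty$ of evaluations such that:

1. $D(\xi)=\mathbf E\,\ell^\xi$ for every $\xi\in\mathcal S$;
2. for every $R$, the family $\{\ell^\xi:\xi\in\mathcal S,\ \sup|\xi|\le R\}$ is uniformly integrable.

A *Monte Carlo loss* is a map $\mathcal L:\mathcal S\times\mathcal M\to\mathbb R$ such that each $\mathcal L(\cdot\,;u)$ is a Monte Carlo functional.

The procedure, including $K$, may depend on $f$, $T$ and $u$ in any way, and its computing time is unrestricted. Monte Carlo functionals form a vector space. The BML is a Monte Carlo loss with $K=1$, whose seed is a Brownian path.

**Definition 2 (Approximation Factor).** The factor $\alpha(\mathcal L)\in[1,\infty]$ is the infimum of the numbers $\alpha\ge1$ such that, for all $\xi\in\mathcal S$ and $u,u'\in\mathcal M$,
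$$\mathcal L(\xi;u)\le\mathcal L(\xi;u')\quad\Longrightarrow\quad\operatorname{Err}(\xi;u)\le\alpha\operatorname{Err}(\xi;u').$$
The *optimal factor* $\alpha^*(f,T)$ is the infimum of $\alpha(\mathcal L)$ over all Monte Carlo losses.

Thus $\alpha(\mathcal L)$ compares the exact minimizer of the loss in a trial family with the best member of that family. If $C_1\mathcal L\le\operatorname{Err}\le C_2\mathcal L$ with positive constants independent of $\xi$ and $u$, then $\alpha(\mathcal L)\le C_2/C_1$. Every lower bound on $\alpha^*$ is therefore a lower bound on this ratio.

## III. Main Results

We first make the constants for the BML explicit. We then prove a statement about Monte Carlo functionals that involves no differential equation, and apply it to decoupled and coupled problems.

### A. Explicit Constants for the BML

With a common Lipschitz constant $L_f$, the proof in [1] gives $C_2$ of order $\exp(2L_f^2T(1+T))$. A standard energy estimate, as in [3], gives the following bounds.

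**Proposition 1.** Under Assumption 1, for all $\xi\in L^2(\mathcal F_T)$ and $u\in\mathcal M$,
$$(2+\lambda T)^{-2}\operatorname{BML}(\xi;u)\le\operatorname{Err}(\xi;u)\le8e^{\lambda T}\operatorname{BML}(\xi;u).$$
In particular, $\alpha(\operatorname{BML})\le8(2+\lambda T)^2e^{\lambda T}$.

*Proof.* See Appendix A. ∎

Taking $u=u^*(\xi')$ gives the stability estimate
$$\|u^*(\xi)-u^*(\xi')\|_\mu^2\le8Te^{\lambda T}\|\xi-\xi'\|_2^2.\tag{2}$$

### B. Terminal Values That Simulation Cannot Separate

Let $\theta=(\theta_1,\dots,\theta_n)$ have independent coordinates with
$$\mathbf P(\theta_j=3)=\tfrac14,\qquad\mathbf P(\theta_j=-1)=\tfrac34.$$
The variables $\theta_j$ and $-\theta_j$ have the same mean and variance, but different laws. The next three lemmas are proved in Appendix B.

**Lemma 2 (Noisy Linear Measurements).** Suppose that a randomized algorithm adaptively chooses $x_1,\dots,x_K\in[-b,b]^n$ and observes $\vartheta\cdot x_k+\gamma_k$, where the $\gamma_k$ are independent standard Gaussians. Then the joint laws of its seed and observations under $\vartheta=\theta$ and under $\vartheta=-\theta$ differ by at most $15n(\sqrt K\,b)^3$ in total variation.

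**Lemma 3 (Cutoffs).** Let $C_1,\dots,C_m$ be a Borel partition of $\Omega$ and let $\delta>0$. There are $[0,1]$-valued functions $\chi_k\in\mathcal S$ with disjoint supports such that, outside a set of measure at most $\delta$, $\chi_k=\mathbf 1_{C_k}$ for all $k$.

**Lemma 4 (Degree).** Let $D$ be a Monte Carlo functional with $K$ evaluations. Let $\xi_B\in\mathcal S$ be indexed by $B\in\{0,1\}^n$, and suppose that for each path $w$ the value $\xi_B(w)$ depends on at most one coordinate of $B$. If the $B_i$ are independent Bernoulli$(p)$ variables, then $\mathbf ED(\xi_B)$ is a polynomial in $p$ of degree at most $K$.

Fix $a\ge0$, $\tau\in[0,T)$ and $v\in L^2(\mathcal F_\tau;\mathbb R^d)$. Put $\Delta=T-\tau$ and $t_j=\tau+j\Delta/n$. Let $\theta(s)=\theta_j$ on $(t_{j-1},t_j]$, and define
$$N^\theta_t=\int_\tau^te^{-a(t-s)}\theta(s)\,v\cdot dW_s,\qquad\tau\le t\le T.$$
Fix also $\eta\in L^2(\mathcal F_T)$, a radius $r>0$, and sets $\Theta_n\subset\{-1,3\}^n$ with $\mathbf P(\theta\in\Theta_n)\to1$. Define the nonempty sets
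$$\mathcal A^\pm=\big\{\xi\in\mathcal S:\ \|\xi-(\eta\pm N_T^\theta)\|_2\le r\text{ for some }n\text{ and some }\theta\in\Theta_n\big\}.\tag{3}$$

**Theorem 5 (Non-Separation).** A Monte Carlo functional that is nonnegative on $\mathcal A^+$ and nonpositive on $\mathcal A^-$ vanishes on all of $\mathcal S$.

Statistical closeness alone does not prove this, since a functional could separate the sets with a very small margin. The last step of the proof excludes that possibility.

*Proof.* Let $D$ be such a functional, with $K$ evaluations. Fix $\xi_0\in\mathcal S$. We show that $D(\xi_0)=0$.

*Step 1: discretization.* Let $\Gamma=\sqrt\Delta\,|v|\,G$, where $G$ is a standard Gaussian independent of $v$. Choose a finite-valued $\eta'$ with $\|\eta-\eta'\|_2\le r/4$, and choose $R>0$ with $\|(3|\Gamma|-R)^+\|_2\le r/4$. Write $[\,\cdot\,]_R$ for the projection onto $[-R,R]$. Given $\mathcal F_\tau$, the variable $N_T^\theta$ is centered Gaussian with variance at most $9\Delta|v|^2$. Hence $\|N^\theta_T-[N_T^\theta]_R\|_2\le r/4$ for every $\theta$.

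Write $N_T^\theta=\sum_j\theta_jJ_j$, where $J_j=\int_{t_{j-1}}^{t_j}e^{-a(T-s)}v\cdot dW_s$. If $|J_j|\le n^{-2/5}$, let $x_j$ be $J_j$ rounded toward zero to a multiple of $1/n$. Otherwise let $x_j=0$. The vector $x=(x_1,\dots,x_n)$ takes finitely many values.

Given $\mathcal F_\tau$, the $J_j$ are independent centered Gaussians with variances at most $\Delta|v|^2/n$. The differences $x_j-J_j$ are therefore conditionally independent and symmetric. Uniformly in $\theta$,
$$\|\theta\cdot x-N_T^\theta\|_2^2\le9\Big(\frac1n+\mathbb E\big[\Gamma^2;\,|\Gamma|>n^{1/10}\big]\Big)\longrightarrow0.\tag{4}$$

*Step 2: random terminal values.* Let $i:\Omega\to\{1,\dots,n\}$ be a uniformly distributed Borel label. Partition $\Omega$ into the level sets $C_k$ of $(\eta',x,i)$, and denote the value on $C_k$ by $(\eta'_k,x^k,i_k)$. Take cutoffs $\chi_k$ from Lemma 3 with $\delta=1/n$. None of these objects depends on $\theta$.

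Independently of $\theta$ and of each other, draw a standard Gaussian $\gamma(\bar x)$ for each possible value $\bar x$ of $x$, and Bernoulli$(p)$ variables $B_1,\dots,B_n$. With $\varepsilon_n=n^{-1/30}$, put
$$\xi_{n,p}^\pm=\xi_0+\sum_k(1-B_{i_k})\,\chi_k\Big(\eta_k'+\big[\pm\theta\cdot x^k+\varepsilon_n\gamma(x^k)\big]_R-\xi_0\Big).$$
Every realization lies in $\mathcal S$ and is bounded by $R'=\max(\sup|\xi_0|,\ \sup|\eta'|+R)$. By uniform integrability, $D$ is bounded on these realizations, uniformly in $n$ and $p$.

Set $Q_n^\pm(p)=\mathbf ED(\xi_{n,p}^\pm)$. Apply Lemma 4 for fixed $(\theta,\gamma)$ and then average. This shows that $Q_n^\pm$ is a polynomial of degree at most $K$. Moreover, $Q_n^\pm(1)=D(\xi_0)$.

*Step 3: the two signs look alike.* Include $B$ in the seed of the procedure for $D$. The cutoffs have disjoint supports, so one evaluation of $\xi^\pm_{n,p}$ requires at most one of the numbers
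$$\pm\theta\cdot x^k/\varepsilon_n+\gamma(x^k).$$
A repeated request is answered from memory, and each new request carries fresh Gaussian noise. Lemma 2 therefore applies with $b=n^{-2/5}/\varepsilon_n=n^{-11/30}$. The laws of the two outputs differ by at most $15K^{3/2}n^{-1/10}$ in total variation. Uniform integrability gives
$$Q_n^+(p)-Q_n^-(p)\longrightarrow0\qquad\text{for every }p\in[0,1].\tag{5}$$

*Step 4: small $p$.* Outside a set of Wiener measure at most $(1+\sum_iB_i)/n$, the function $\xi^\pm_{n,p}$ equals $\eta'+[\pm\theta\cdot x+\varepsilon_n\gamma(x)]_R$. Hence
$$\|\xi_{n,p}^\pm-(\eta\pm N_T^\theta)\|_2\le2R'\Big(\frac{1+\sum_iB_i}{n}\Big)^{1/2}+\|\theta\cdot x-N_T^\theta\|_2+\varepsilon_n\|\gamma(x)\|_2+\frac r2.$$
By (4), the law of large numbers and $\mathbf E\|\gamma(x)\|_2^2=1$, the right side tends to $2R'\sqrt p+r/2$ in $\mathbf P$-probability.

Choose $p_0\in(0,1]$ with $2R'\sqrt{p_0}<r/2$. For $p\le p_0$ we then have $\mathbf P(\xi^\pm_{n,p}\in\mathcal A^\pm)\to1$. Since $D$ is bounded on all realizations,
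$$\liminf_nQ_n^+(p)\ge0\ge\limsup_nQ_n^-(p).$$
Together with (5), this gives $Q_n^+(p)\to0$ for every $p\in[0,p_0]$.

*Step 5: extrapolation.* Lagrange interpolation at $K+1$ fixed points of $[0,p_0]$ gives $Q_n^+(1)\to0$. Since $Q_n^+(1)=D(\xi_0)$, the proof is complete. ∎

The next consequence uses nothing about the equation that defines $\operatorname{Err}$.

**Corollary 6.** Suppose that two trial solutions $u^+,u^-$ and a number $\alpha\ge1$ satisfy, for both signs,
$$\operatorname{Err}(\xi;u^\mp)>\alpha\operatorname{Err}(\xi;u^\pm)\qquad\text{for all }\xi\in\mathcal A^\pm.\tag{6}$$
Then $\alpha(\mathcal L)\ge\alpha$ for every Monte Carlo loss. Moreover, any procedure with $K<\infty$ evaluations that returns $u^+$ or $u^-$ returns the worse one with probability at least $1/2$ for some $\xi\in\mathcal A^+\cup\mathcal A^-$.

*Proof.* If $\alpha(\mathcal L)<\alpha$, then $\mathcal L(\cdot\,;u^-)-\mathcal L(\cdot\,;u^+)$ is positive on $\mathcal A^+$ and negative on $\mathcal A^-$. This contradicts Theorem 5. For the second claim, apply the same argument to $\mathbf P(\text{output}=u^+)-1/2$. ∎

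### C. Exact Error Identities

**Theorem 7.** Under Assumption 1, the following are equivalent.

1. There is a Monte Carlo loss such that $\mathcal L(\xi;u)-\operatorname{Err}(\xi;u)$ does not depend on $u$.
2. The driver $f$ is affine.

*Proof.* Let $f(y,z)=a_0y+b_0\cdot z+c_0$. We use the classical duality for linear BSDEs [3]. Given $u=(y,z)$, solve
$$dP_t=(a_0P_t+y_t)\,dt+(b_0P_t+tz_t)\cdot dW_t,\qquad P_0=0.$$
Itô's formula for $P_tY_t$ gives $\mathbb E[P_T\xi]=\langle u,u^*(\xi)\rangle_\mu-c_0\mathbb E\int_0^TP_t\,dt$. Therefore
$$\mathcal L(\xi;u):=\|u\|_\mu^2-2c_0\,\mathbb E\int_0^TP_t\,dt-2\,\mathbb E[P_T\xi]=\operatorname{Err}(\xi;u)-\|u^*(\xi)\|_\mu^2.\tag{7}$$
This is a Monte Carlo loss with $K=1$.

Conversely, assume statement 1 and fix $u\in\mathcal M$. Then
$$D(\xi):=\langle u,u^*(\xi)\rangle_\mu=\tfrac12\big(\|u\|_\mu^2+\mathcal L(\xi;0)-\mathcal L(\xi;u)\big)$$
is a Monte Carlo functional, say with $K$ evaluations. By (2), it is Lipschitz in $L^2$.

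Fix $\xi_0,\zeta\in\mathcal S$. Let $i\in\{1,\dots,n\}$ be a uniform label determined by $W_T-W_{T-1/n}$. Take cutoffs $\chi_k$ for its level sets with $\delta=1/n$. For independent Bernoulli$(p)$ variables $B_k$ with average $\bar B$, put
$$\xi_{n,p}=\xi_0+\zeta\sum_kB_k\chi_k,\qquad M=\mathbb E[\zeta\mid\mathcal F_{T-1/n}]\,(B_i-\bar B).$$
Then $\|\xi_{n,p}-(\xi_0+p\zeta+M)\|_2\to0$ in $\mathbf P$-probability.

Let $H\in\mathcal M$ consist of the martingale $\mathbb E[M\mid\mathcal F_t]$ and its integrand. It vanishes before time $T-1/n$, and $\|H\|_\mu^2=T\,\mathbb EM^2\le T\sup|\zeta|^2$. Hence $\langle u,H\rangle_\mu\to0$.

For the terminal value $\xi_0+p\zeta+M$, the residual of $u^*(\xi_0+p\zeta)+H$ is the integral of a driver difference supported in $[T-1/n,T]$. By Cauchy–Schwarz, its BML value is $O(1/n)$. Proposition 1, estimate (2) and bounded convergence now give
$$\mathbf ED(\xi_{n,p})\longrightarrow D(\xi_0+p\zeta).$$

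By Lemma 4, $D$ is a polynomial of degree at most $K$ on every segment in $\mathcal S$, and hence on every line. Being Lipschitz, it is affine. Since $u$ was arbitrary, $\xi\mapsto u^*(\xi)$ is affine on $\mathcal S$, and by (2) on $L^2(\mathcal F_T)$.

Finally, run (1) forward from initial values $y,y'$ with constant controls $z,z'$. The average of these two solutions is again a solution. Comparing drifts at time $0$ gives
$$f\Big(\frac{y+y'}2,\frac{z+z'}2\Big)=\frac{f(y,z)+f(y',z')}2.$$
Since $f$ is continuous, it is affine. ∎

### D. Optimal Exponents in the Decoupled Case

In this subsection $f(y,z)=ay+\varphi(z)$, where $a\ge0$ and $\varphi$ is $L$-Lipschitz with $L>0$. We construct a pair of trial solutions for Corollary 6.

Take $\tau\in[0,T)$ and $\bar z,v\in L^2(\mathcal F_\tau;\mathbb R^d)$ with $\mathbb E|v|^2>0$. The averages of $\varphi(\bar z\pm\theta_jv)$ over $\theta_j$ are
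$$\varphi^\pm=\tfrac14\varphi(\bar z\pm3v)+\tfrac34\varphi(\bar z\mp v).$$
Take $\zeta^\pm\in L^2(\mathcal F_\tau)$ with
$$\zeta^+-\zeta^-=(\varphi^+-\varphi^-)\int_0^\Delta e^{as}\,ds.\tag{8}$$
On $[0,\tau]$, let $u^\pm=(y^\pm,z^\pm)$ solve the BSDE with driver $f$ and value $\zeta^\pm$ at time $\tau$. On $(\tau,T]$, continue it by
$$z^\pm_t=\bar z,\qquad dy_t^\pm=-(ay_t^\pm+\varphi^\pm)\,dt+\bar z\cdot dW_t.\tag{9}$$

**Proposition 8 (A Lower Bound for All Losses).** For every such choice,
$$\alpha^*(f,T)\ge1+\frac{\|u^+-u^-\|_\mu^2}{\kappa^2},\qquad\kappa^2:=9T\Delta\,\mathbb E|v|^2.$$

*Proof.* By (8) and (9), $y_T^+=y_T^-$. Call this value $\eta$. Let $H^\theta=(N_t^\theta,\theta(t)v)$ on $(\tau,T]$, and let $H^\theta=0$ on $[0,\tau]$. Then
$$\|H^\theta\|_\mu^2\le9\,\mathbb E|v|^2\int_\tau^T\big((t-\tau)+t\big)\,dt=\kappa^2.$$
On $(\tau,T]$ we have $z^+=z^-$, and $y^+-y^-$ is $\mathcal F_\tau$-measurable. Therefore $\langle u^+-u^-,H^\theta\rangle_\mu=0$.

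Define $A_t^\pm=0$ for $t\le\tau$, and otherwise
$$A_t^\pm=\int_\tau^te^{-a(t-s)}\big(\varphi(\bar z\pm\theta(s)v)-\varphi^\pm\big)\,ds.$$
Differentiation shows that
$$u^\pm\pm H^\theta-(A^\pm,0)=u^*\big(\eta\pm N_T^\theta-A_T^\pm\big).$$
For a fixed time and path, $A_t^\pm$ is a sum of $n$ terms that are independent and centered under $\mathbf P$. Each is bounded by $4L|v|\Delta/n$. Thus $\mathbf E\|A_t^\pm\|_2^2\le16L^2\Delta^2\,\mathbb E|v|^2/n$. With (2), this gives
$$\big\|u^*(\eta\pm N_T^\theta)-(u^\pm\pm H^\theta)\big\|_\mu\longrightarrow0\quad\text{in }\mathbf P\text{-probability}.\tag{10}$$

Put $\delta=\|u^+-u^-\|_\mu$. We may assume $\delta>0$. Fix $1\le\alpha<1+\delta^2/\kappa^2$. By compactness there is $\varepsilon>0$ such that
$$\sqrt{\delta^2+h^2}-\varepsilon>\sqrt\alpha\,(h+\varepsilon)\qquad\text{for all }h\in[0,\kappa].$$
Let $\Theta_n$ be the set of $\theta$ for which both norms in (10) are at most $\varepsilon/2$. By (2), choose $r$ so that changing the terminal value by at most $r$ changes the solution by at most $\varepsilon/2$.

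Let $\xi\in\mathcal A^\pm$, take $\theta$ as in (3), and put $h=\|H^\theta\|_\mu$. By orthogonality,
$$\|u^\pm-u^*(\xi)\|_\mu\le h+\varepsilon,\qquad\|u^\mp-u^*(\xi)\|_\mu\ge\sqrt{\delta^2+h^2}-\varepsilon.$$
So (6) holds, and Corollary 6 applies. ∎

The nonlinearity creates a discrepancy on the final interval. It remains to place that discrepancy where the backward equation amplifies it most.

**Theorem 9 (Dichotomy).** Let $f(y,z)=\varphi(z)$, where $\varphi:\mathbb R^d\to\mathbb R$ has best Lipschitz constant $L<\infty$.

1. If $\varphi$ is affine, then $\alpha^*(f,T)=1$ for every $T$.
2. Otherwise $\alpha^*(f,T)>1$ for every $T>0$, and
$$\lim_{T\to\infty}\frac{\log\alpha^*(f,T)}T=\lim_{T\to\infty}\frac{\log\alpha(\operatorname{BML})}T=L^2.$$

*Proof.* Part 1 follows from (7). Suppose now that $\varphi$ is not affine. The quantity
$$4(\varphi^+-\varphi^-)=\varphi(\bar z+3v)-3\varphi(\bar z+v)+3\varphi(\bar z-v)-\varphi(\bar z-3v)$$
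is a third difference. If it always vanished, each sequence $k\mapsto\varphi(z+kh)$ would be a polynomial of degree at most two. By linear growth it would be affine, and then so would $\varphi$.

Hence there are constants $\bar z,v_0\in\mathbb R^d$ for which $g:=\varphi^+-\varphi^-\ne0$. Replacing $v_0$ by $-v_0$ if necessary, assume $g>0$. Proposition 8 with $\tau=0$ and $v=v_0$ gives $\alpha^*>1$, because $y_0^+\ne y_0^-$.

Proposition 1 bounds both upper limits by $L^2$. For the lower limit, fix $\beta\in(0,L)$. Since $L=\operatorname{ess\,sup}|\nabla\varphi|$, there are a point $z_0$, a unit vector $\nu$ and $s_0>0$ such that
$$\varphi(z_0+s\nu)\ge\varphi(z_0)+\beta s,\qquad0\le s\le s_0.\tag{11}$$
Let $T\ge2$, $\tau=T-1$, $W^\nu=\nu\cdot W$ and $\Lambda=\{W_\tau^\nu\ge2\beta\tau\}$. Choose
$$v=v_0\mathbf 1_\Lambda,\qquad\zeta^-=z_0\cdot W_\tau-\varphi(z_0)\tau,\qquad\zeta^+=\zeta^-+g\mathbf 1_\Lambda.$$
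Then (8) holds, and $y_t^-=z_0\cdot W_t-\varphi(z_0)t$ on $[0,\tau]$. The Gaussian tail bound gives
$$\kappa^2\le9T|v_0|^2e^{-2\beta^2\tau}.\tag{12}$$

Put $c=\min(g,s_0/2)$. Take a smooth function $\psi$ with $0\le\psi'\le s_0$ that vanishes up to $2\beta\tau$ and equals $c$ from $2\beta\tau+1$ on. Define
$$F(t,x)=\mathbb E\,\psi\big(x+\beta(\tau-t)+W^\nu_{\tau-t}\big).$$
Then $F_t+\beta F_x+\frac12F_{xx}=0$ and $0\le F_x\le s_0$. The pair
$$\hat Y_t=y_t^-+F(t,W_t^\nu),\qquad\hat Z_t=z_0+F_x(t,W_t^\nu)\,\nu$$
satisfies $-d\hat Y_t=(\varphi(z_0)+\beta F_x)\,dt-\hat Z_t\cdot dW_t$. By (11), this driver is at most $\varphi(\hat Z_t)$. Also $\hat Y_\tau\le\zeta^+$. By the comparison theorem for scalar Lipschitz BSDEs [3, Thm. 2.2], these two inequalities imply $\hat Y\le y^+$ on $[0,\tau]$.

For $t\le1$ it follows that
$$\mathbb E[y_t^+-y_t^-]\ge\mathbb E\,\psi\big(W^\nu_\tau+\beta(\tau-t)\big)\ge c\,\mathbb P\big(W_\tau^\nu\ge\beta\tau+\beta+1\big)=e^{-\beta^2T/2+o(T)}.$$
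Thus $\|u^+-u^-\|_\mu^2\ge e^{-\beta^2T+o(T)}$. Proposition 8 and (12) give $\alpha^*(f,T)\ge e^{\beta^2T+o(T)}$. Let $\beta\uparrow L$. ∎

The next theorem shows that the full exponent $2a+L^2$ in Proposition 1 is optimal for the class in Assumption 1 whenever $L>0$.

**Theorem 10 (Explicit Bounds).** Let $f(y,z)=ay+L|z|$ with $a\ge0$ and $L>0$. If $\lambda T>1$, then
$$1+\frac{L^2}\lambda\cdot\frac{e^{\lambda T-1}-1}{9\lambda T}\ \le\ \alpha^*(f,T)\ \le\ \alpha(\operatorname{BML})\ \le\ 8(2+\lambda T)^2e^{\lambda T}.$$

*Proof.* Only the first inequality remains to be shown. Take $\Delta=1/\lambda$, a unit vector $\nu$, and
$$v=\exp(LW_\tau^\nu-L^2\tau)\,\nu,\qquad\bar z=-v.$$
Then $\mathbb E|v|^2=1$, $\varphi^+=2L|v|$ and $\varphi^-=L|v|$. Put $c=\int_0^\Delta e^{as}ds\ge1/\lambda$, and choose $\zeta^-=0$ and $\zeta^+=cL|v|$. On $[0,\tau]$ we have $u^-=0$, and Itô's formula gives
$$y_t^+=cL\exp\Big(\frac\lambda2(\tau-t)+LW_t^\nu-L^2t\Big),\qquad z_t^+=Ly_t^+\nu.$$
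Hence
$$\|u^+-u^-\|_\mu^2\ge c^2L^2\int_0^\tau e^{\lambda(\tau-t)}dt\ge\frac{L^2}{\lambda^3}\big(e^{\lambda T-1}-1\big).$$
Apply Proposition 8 with $\kappa^2=9T/\lambda$. ∎

### E. No Finite Factor in the Coupled Case

Let $d=1$ and $\sigma(z)=-\frac12\sin(\pi z/2)$. For a progressive square-integrable source $h$, consider
$$X_t=\int_0^t\sigma(Z_s)\,dW_s,\qquad Y_t=X_T+\int_t^Th_s\,ds-\int_t^TZ_s\,dW_s.\tag{13}$$
The Lipschitz constants of $\sigma$ and of the terminal function have product $\pi/4<1$, as required in [1]. The Picard images of two trial solutions differ by the martingale $\int(\sigma(z)-\sigma(z'))\,dW$ and its integrand. For every $T$, the Picard operator is therefore a $\pi/4$-contraction in the norm $\sup_t(\mathbb E|y_t|^2+\mathbb E\int_t^T|z_s|^2ds)^{1/2}$ used there.

The equation can be solved explicitly. Let $(U,V)$ solve $U_t=\int_t^Th_s\,ds-\int_t^TV_s\,dW_s$. Subtracting $X$ from $Y$ shows that the unique solution of (13) is
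$$Z=(\mathrm{id}-\sigma)^{-1}(V),\qquad X=\int_0^{\cdot}\sigma(Z)\,dW,\qquad Y=X+U.\tag{14}$$
In particular, $h\mapsto u^*(h)=(Y,Z)$ is Lipschitz from $L^2(dt\otimes\mathbb P)$ to the $\mu$-norm.

The datum is now $h$. It ranges over the processes $\xi\mathbf 1_{(s,t]}$, where $0<s<t\le T$ and $\xi\in\mathcal S$ uses only dates up to $s$. An evaluation at a path $w$ returns the whole trajectory $h_\cdot(w)$. Definitions 1 and 2 are otherwise unchanged.

**Theorem 11 (A Coupled Counterexample).** For every $T>0$, every Monte Carlo loss for (13) has $\alpha(\mathcal L)=\infty$. In particular, none satisfies
$$C_1\mathcal L(h;u)\le\|u-u^*(h)\|_\mu^2\le C_2\mathcal L(h;u)$$
with positive constants independent of $h$ and $u$.

*Proof.* Let $c\in(0,1/2)$ solve $c=\frac12\cos(\pi c/2)$. For $\theta_j\in\{-1,3\}$ we have $\sigma(\theta_j+c)=c$. Since $\sigma$ is odd,
$$(\mathrm{id}-\sigma)^{-1}(\pm\theta_j)=\pm(\theta_j+c).$$

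Fix $\varepsilon\in(0,T/2]$ and consider the sources $h^\xi=\varepsilon^{-1}\xi\,\mathbf 1_{(\varepsilon,2\varepsilon]}$, where $\xi$ is $\mathcal F_\varepsilon$-measurable. Each map $\xi\mapsto\mathcal L(h^\xi;u)$ is a Monte Carlo functional on the horizon $\varepsilon$. We use Section III-B on that horizon, with $a=\tau=\eta=0$, $v=1$ and $\Theta_n=\{-1,3\}^n$.

For $\xi=\pm N_\varepsilon^\theta$, formula (14) gives $u^*(h^\xi)=u^\pm\pm H^\theta$, where
$$u^\pm_t=\pm c\,\big(W_{t\wedge\varepsilon},\ \mathbf 1_{t\le\varepsilon}\big),\qquad H_t^\theta=\Big(\min\{1,(2-t/\varepsilon)^+\}\,N^\theta_{t\wedge\varepsilon},\ \theta(t)\mathbf 1_{t\le\varepsilon}\Big).$$
Direct integration gives
$$\|H^\theta\|_\mu^2\le9\Big(\frac{\varepsilon^2}2+\frac{\varepsilon^2}3+\frac{\varepsilon^2}2\Big)=12\varepsilon^2,\qquad\|u^+-u^-\|_\mu^2=4c^2\varepsilon T.$$
Choose $r$ so that changing $\xi$ by at most $r$ in $L^2$ changes $u^*(h^\xi)$ by at most $\varepsilon/2$. For $\xi\in\mathcal A^\pm$ we then have
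$$\|u^\pm-u^*(h^\xi)\|_\mu\le4\varepsilon,\qquad\|u^\mp-u^*(h^\xi)\|_\mu\ge2c\sqrt{\varepsilon T}-4\varepsilon.$$
Any given $\alpha\geq 1$ thus satisfies (6) when $\varepsilon$ is small enough. Corollary 6 completes the proof. ∎

*Remark 1.* This proof uses the weight $t$ on $Z$ in the $\mu$-norm. The hidden oscillation has squared norm of order $\varepsilon^2$, while its effect through the forward equation has squared norm of order $\varepsilon$. The theorem does not exclude two-sided bounds in stronger norms.

## IV. Consequences for Optimization-Based Solvers

### A. Relation to Existing Methods

**Relation to the BML framework [1].** Other time measures are proposed in [1] as a direction for further work. Every finite time measure gives a Monte Carlo loss. So no choice of measure lowers the exponents in Theorems 9 and 10, or gives uniform two-sided bounds for (13), as long as the error is measured in the original $\mu$-norm.

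**Relation to the martingale and deep BSDE-ML losses [5], [6].** Theorem 7 shows that, for the joint error in $(Y,Z)$, an exact interpretation of this kind requires an affine driver. For non-affine drivers $\varphi(z)$, Theorem 9 also excludes losses that merely order all trial solutions correctly.

**Relation to the deep BSDE method [4].** That method admits only trial solutions that satisfy the dynamics of (1) exactly. To bring $u^\pm$ into this class, replace $\varphi^\pm$ by $\varphi(\bar z)$ in (9). Since $|\varphi^\pm-\varphi(\bar z)|\le\frac32L|v|$, the change has squared norm at most $L^2\Delta^3\mathbb E|v|^2$. This is $O(\kappa^2)$ as $T\to\infty$ in the proofs of Theorems 9 and 10. By the triangle inequality and Corollary 6, both exponential rates persist on this smaller class.

**Relation to model selection.** The second part of Corollary 6 applies to each pair constructed above. The same lower bounds therefore govern any rule that chooses between two candidates with a fixed evaluation budget and success probability above $1/2$, whether or not the rule is based on a loss.

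### B. Analytical Examples

**Example 1 (A Small Nonlinearity).** Let $d=1$ and $\varphi(z)=z+\epsilon\sin z$. For $\epsilon=0$, the loss (7) has factor $1$ on every horizon. For each $\epsilon>0$, the optimal factor is $\exp((1+\epsilon)^2T+o(T))$. Its growth rate is thus discontinuous at $\epsilon=0$. An arbitrarily small nonlinearity creates the discrepancy, and the linear part amplifies it.

**Example 2 (Drift Uncertainty).** The driver $L|z|$ computes the largest expectation over drifts bounded by $L$. For $L=2$ and $T=5$, Theorem 10 gives $\alpha^*>9\times10^5$. Every Monte Carlo loss therefore has a terminal value and a two-element trial family on which a minimizer's squared error is more than $9\times10^5$ times that of the other element.

## V. Conclusion and Future Directions

For every non-affine scalar Lipschitz driver $\varphi(z)$, the BML has the best exponential rate available to a Monte Carlo loss in the $\mu$-norm. Exact error identities require an affine driver. Uniform two-sided $\mu$-norm bounds can fail for every Monte Carlo loss once $Z$ enters the forward diffusion.

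These are worst-case statements. The hard data are bounded and smooth, but their number of dates and their derivatives are not bounded in advance. We make no claim for Markovian problems with prescribed dimension and regularity. Other open questions are the polynomial factor in Theorem 10 and the optimal exponent for drivers that are nonlinear in $y$.

## Appendix

### A. Proof of Proposition 1

Write $u-u^*=(\delta y,\delta z)$, $u-\Phi(u)=(r^y,r^z)$ and $\Phi(u)-u^*=(U,V)$. With $h=f(u)-f(u^*)$,
$$U_t+\int_t^TV_s\cdot dW_s=\int_t^Th_s\,ds.$$
By Cauchy–Schwarz, $sh_s^2\le(a^2s+L^2)(|\delta y_s|^2+s|\delta z_s|^2)$. Hence
$$\|(U,V)\|_\mu^2=\mathbb E\int_0^T\Big|\int_t^Th_s\,ds\Big|^2dt\le T\,\mathbb E\int_0^Tsh_s^2\,ds\le(a^2T^2+L^2T)\operatorname{Err}.$$
Since $a^2T^2+L^2T\le(1+\lambda T)^2$, the triangle inequality gives the first bound.

For the second bound, put
$$m(t)=\mathbb EU_t^2,\qquad q(t)=\mathbb E\big(|r_t^y|^2+t|r_t^z|^2\big),\qquad\rho(t)=\sqrt{(a^2+L^2/t)\,q(t)}.$$
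Then $\int_0^Tq\,dt=\operatorname{BML}$ and $m(T)=0$. Itô's formula gives, for almost every $t$,
$$-m'+\|V_t\|_2^2\le2am+2L\sqrt m\,\|V_t\|_2+2\rho\sqrt m.\tag{15}$$
In particular, $-m'\le\lambda m+2\rho\sqrt m$. Integrating and applying Cauchy–Schwarz yields
$$m(t)\le\Big(\int_t^Te^{\lambda(s-t)/2}\rho(s)\,ds\Big)^2\le\operatorname{BML}\int_t^Te^{\lambda(s-t)}\Big(a^2+\frac{L^2}s\Big)ds.\tag{16}$$

Inequality (15) also gives $-m'+\frac12\|V_t\|_2^2\le2\lambda m+2\rho\sqrt m$. Multiply by $2t$, integrate, and use $4t\rho\sqrt m\le2(a^2t^2+L^2t)m+2q$. With $k(x)=6x+x^2/2$, we obtain
$$\|(U,V)\|_\mu^2\le\int_0^Tk(\lambda t)\,m(t)\,dt+2\operatorname{BML}.$$
Now $k(x)e^{-x}\le3$ and $\int_0^\infty k(x)e^{-x}dx=7$. Thus $\int_0^sk(\lambda t)e^{-\lambda t}dt\le\min(3s,7/\lambda)$. By (16) and Fubini's theorem,
$$\int_0^Tk(\lambda t)\,m(t)\,dt\le\operatorname{BML}\int_0^Te^{\lambda s}\Big(\frac{7a^2}\lambda+3L^2\Big)ds\le3(e^{\lambda T}-1)\operatorname{BML}.$$
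Therefore $\|(U,V)\|_\mu^2\le3e^{\lambda T}\operatorname{BML}$, and
$$\operatorname{Err}\le(1+\sqrt3)^2e^{\lambda T}\operatorname{BML}\le8e^{\lambda T}\operatorname{BML}.\qquad∎$$

### B. Proofs of Lemmas 2–4

*Proof of Lemma 2.* We use Lindeberg's replacement method. Fix the seed. For deterministic $\vartheta$, the observations $o\in\mathbb R^K$ have density
$$p_\vartheta(o)=(2\pi)^{-K/2}\prod_k\exp\big(-\tfrac12(o_k-\vartheta\cdot x_k)^2\big),$$
where $x_k$ is a function of $o_1,\dots,o_{k-1}$. Fix $j$, and put $S=\sum_kx_{k,j}(o_k-\vartheta\cdot x_k)$ and $I=\sum_kx_{k,j}^2\le Kb^2$. Then
$$\partial_{\vartheta_j}^3p_\vartheta=(S^3-3SI)\,p_\vartheta.$$

Under $p_\vartheta$, the variable $S$ is a sum of independent standard Gaussians multiplied by predictable coefficients bounded by $b$. Induction on the number of terms gives $\mathbf ES^2\le Kb^2$ and $\mathbf ES^4\le3K^2b^4$. Hence, for every $\vartheta$,
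$$\|\partial^3_{\vartheta_j}p_\vartheta\|_{L^1}\le(\sqrt3+3)(\sqrt K\,b)^3\le6(\sqrt K\,b)^3.$$

Replace $\theta_j$ by $-\theta_j$, one coordinate at a time, and expand to second order at $\vartheta_j=0$. The terms of order at most two have the same averages. Each replacement therefore changes the averaged density by at most $2\,\mathbf E|\theta_j|^3(\sqrt K\,b)^3=15(\sqrt K\,b)^3$ in $L^1$. Sum over $j$ and average over the seed. ∎

*Proof of Lemma 3.* By inner regularity, choose compact sets $C_k'\subset C_k$ of total measure at least $1-\delta$. They lie at positive distances from one another, and their union is equicontinuous. Their projections onto a sufficiently fine finite time grid are therefore disjoint compact subsets of a Euclidean space. Take smooth $[0,1]$-valued bump functions that equal $1$ on these subsets and have disjoint compact supports. Compose them with the projection. ∎

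*Proof of Lemma 4.* For a fixed seed, the output is computed from $B$ by a decision tree of depth at most $K$. It is thus a multilinear polynomial in $B$ of degree at most $K$. This is a linear condition on its $2^n$ values, so averaging over the seed preserves it. A monomial of degree $k$ has expectation $p^k$. ∎
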